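# Min–Max Partitioning of Symmetric Submodular Functions via Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandrasekaran and Chekuri showed how to split the ground set of a symmetric submodular function $f:2^V\to\mathbb{R}$ into $k$ non-empty parts $V_1,\ldots,V_k$ minimizing $\max_i f(V_i)$ in time $n^{O(k^2)}\tau$, where $n=|V|$ and $\tau$ is the time for one evaluation of $f$. We give a short proof of this theorem, using only submodular function minimization as a black box. The idea is to look for *supersets* of the optimum parts. Every part of every optimum partition lies inside a minimum terminal cut of no larger value, specified by at most $k-1$ terminals on each side. It therefore suffices to guess $k$ such cuts and uncross them. The algorithm needs no contraction, recursion or tie-breaking among optimum partitions, and it runs in time $n^{k^2+O(1)}\tau$. The structural theorems of Chandrasekaran and Chekuri follow as a corollary.

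**Keywords** Submodular functions · Hypergraphs · Partitioning · Uncrossing

## 1 Introduction

A *$k$-partition* of a finite set $V$ is a tuple $(V_1,\ldots,V_k)$ of pairwise disjoint non-empty sets with union $V$. Throughout, $n=|V|$ and $2\le k\le n$. In MINMAX-HYPERGRAPH-$k$-PART, $V$ is the vertex set of a hypergraph with non-negative hyperedge weights. The cut value of $X\subseteq V$ is the total weight of the hyperedges that meet both $X$ and $\overline{X}:=V-X$. The task is to find a $k$-partition in which the largest cut value of a part is as small as possible. Lawler [8] asked about the complexity of this problem in 1973, and Chandrasekaran and Chekuri [4] settled it for fixed $k$.

**Theorem 1.1** ([4]) MINMAX-HYPERGRAPH-$k$-PART *can be solved in time $n^{O(k^2)}m$ on hypergraphs with $n$ vertices and $m$ hyperedges.*

They deduced this from a theorem on set functions. A function $f:2^V\to\mathbb{R}$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$, and *symmetric* if $f(X)=f(\overline{X})$ for all $X\subseteq V$. Hypergraph cut functions have both properties. In MINMAX-SYMSUBMOD-$k$-PART, such a function is given by an evaluation oracle, and we seek a $k$-partition of least *cost* $\max_i f(V_i)$. We call such a partition a *minmax $k$-partition* and write $\mathrm{OPT}$ for its cost. The main theorem of [4] is the following.

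**Theorem 1.2** ([4]) MINMAX-SYMSUBMOD-$k$-PART *can be solved in time $n^{O(k^2)}\tau$, where $\tau$ is the time for one evaluation of the input function.*

This note gives a simpler proof of Theorem 1.2. As in [4], the algorithm is deterministic and $f$ may take arbitrary real values. Arithmetic operations and comparisons take unit time.

### 1.1 Motivation and Related Work

*The original proof.* Goldschmidt and Hochbaum [6] introduced the method of recovering a part of an optimum partition as a minimum cut between two small terminal sets. Chandrasekaran and Chekuri [4] carry this out for a part that is inclusion-wise maximal among the parts of minmax $k$-partitions. They use a containment lemma, an uncrossing theorem, and an extremal argument that links the two (their Lemma 2.1, Theorem 2.1 and Claim 2.4). This finds one part. To reach the others, they contract it, show that contraction preserves a lexicographic form of maximality, and apply induction (their Sect. 3).

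*Hypergraphs.* Beideman, Chandrasekaran and Wang [2] give a second polynomial-time algorithm for hypergraphs and fixed $k$, which also enumerates all optimum cut-sets. Like ours, it examines $k$-tuples of minimum terminal cuts. Their cuts are *subsets* of the optimum parts with the same crossing hyperedges, and their analysis rests on two structural theorems specific to hypergraphs. For general symmetric submodular functions, we know of no earlier proof other than that of [4].

*Covers.* Uncrossing overlapping sets into disjoint ones is a standard tool in minmax partitioning; see Svitkina and Tardos [12], Bansal et al. [1], and [4, Claim 2.2]. Huynh, Kim, Oum, Sharma and Sokołowski [7] recently used it in a way close to ours. They replace each part by a cheapest superset avoiding the other terminals, and then uncross the resulting cover. Their problem has prescribed terminals and the minsum objective, and an integer budget on the objective bounds their search. We need a bound in terms of the number of parts alone.

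### 1.2 Technical Overview and Main Structural Result

Let $S,T\subseteq V$ be disjoint and non-empty. An *$(S,T)$-cut* is a set $X$ with $S\subseteq X\subseteq\overline{T}$. It is *minimum* if it minimizes $f$ among such sets. The union and intersection of two $(S,T)$-cuts are again $(S,T)$-cuts, so by submodularity the union of two minimum ones is minimum. Hence one minimum $(S,T)$-cut contains all the others. It is called *source maximal*, and we denote it by $M(S,T)$.

**Theorem 1.3** *Let $f:2^V\to\mathbb{R}$ be symmetric and submodular, and let $2\le k\le n$. Let $U,T\subseteq V$ be disjoint non-empty sets with $f(U)\le\mathrm{OPT}$. Then there is a non-empty $S\subseteq U$ with $|S|\le k-1$ such that*
$$U\subseteq M(S,T)\qquad\text{and}\qquad f(M(S,T))\le f(U).$$

The structural theorem of [4] recovers a maximal part exactly. Theorem 1.3 gives only a superset, but its sole assumption on $U$ is a bound on $f(U)$. It therefore applies to all $k$ parts of any minmax $k$-partition at once. The $k$ supersets cover $V$, and uncrossing them gives a minmax $k$-partition.

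This is the source of the simplification. The containment lemma, contraction, lexicographic maximality and the induction over parts are no longer needed. We also avoid [4, Claim 2.4] by taking $S$ to be inclusion-wise minimal, a device used for terminal sets in [3], among other places. What we keep from [4] is its way of turning $k$ indispensable terminals into a partition that is too cheap. This takes two short steps, both proved below: the standard uncrossing, and an intersection inequality found in [4, Claim 2.3] and earlier in Goemans and Ramakrishnan [5].

**Organization.** Section 2 proves Theorem 1.3, and Sect. 3 deduces Theorems 1.1 and 1.2. Section 4, which the algorithm does not need, derives the two structural theorems of [4].

## 2 Main Structural Theorem

From now on, $f$ is symmetric and submodular. Applying submodularity to $X$ and $\overline{Y}$ and using symmetry gives *posimodularity*:
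$$f(X)+f(Y)\ \ge\ f(X-Y)+f(Y-X)\qquad\text{for all }X,Y\subseteq V.\tag{1}$$

### 2.1 Uncrossing Lemma

A *$k$-cover* is a tuple $(A_1,\ldots,A_k)$ of sets with union $V$ in which every $A_i$ has a *private* element, that is, an element lying in no $A_j$ with $j\ne i$. The following lemma is known (see [4, Claim 2.2] and [7, Lemma 2.2]).

**Lemma 2.1** *Given a $k$-cover $(A_1,\ldots,A_k)$, one can find in time $O(k^2(n+\tau))$ a $k$-partition $(P_1,\ldots,P_k)$ with $f(P_i)\le f(A_i)$ for all $i$.*

***Proof*** Start with $P_i=A_i$ for all $i$, and process each pair $i<j$ once. By (1), we have $f(P_i-P_j)\le f(P_i)$ or $f(P_j-P_i)\le f(P_j)$. In the first case replace $P_i$ by $P_i-P_j$, and otherwise replace $P_j$ by $P_j-P_i$. This makes the pair disjoint, increases no value, preserves the union, and removes no private element. Sets only shrink, so a processed pair stays disjoint. The final sets therefore form the required $k$-partition. □

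### 2.2 Proof of Theorem 1.3

***Proof*** For non-empty $X\subseteq U$, let $g(X):=f(M(X,T))$ be the minimum value of an $(X,T)$-cut. Then $g$ is non-decreasing under inclusion, and $g(U)\le f(U)\le\mathrm{OPT}$.

Choose an inclusion-wise minimal non-empty $S\subseteq U$ with $g(S)=g(U)$. The set $M(U,T)$ is an $(S,T)$-cut of value $g(S)$, so it is a minimum one. Hence
$$U\subseteq M(U,T)\subseteq M(S,T)\qquad\text{and}\qquad f(M(S,T))=g(U)\le f(U).$$

It remains to show that $|S|\le k-1$. Suppose that $S$ contains distinct elements $s_1,\ldots,s_k$. Define
$$B_i:=M(S-\{s_i\},T)\quad\text{for }1\le i\le k-1,\qquad B:=B_1\cap\cdots\cap B_{k-1}.$$
By the minimality of $S$,
$$f(B_i)=g(S-\{s_i\})<g(S)\le\mathrm{OPT}.\tag{2}$$
In particular, $B_i$ is too cheap to be an $(S,T)$-cut, so $B_i\cap S=S-\{s_i\}$. It follows that
$$(\overline{B_1},\ldots,\overline{B_{k-1}},B)$$
is a $k$-cover, with private elements $s_1,\ldots,s_{k-1},s_k$ respectively.

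By (2) and symmetry, its first $k-1$ members have value less than $\mathrm{OPT}$. To bound the last member, let $X\subseteq\overline{T}$. Then $X\cup B_i$ is an $(S-\{s_i\},T)$-cut, so $f(X\cup B_i)\ge f(B_i)$. Submodularity gives
$$f(X\cap B_i)\ \le\ f(X)+f(B_i)-f(X\cup B_i)\ \le\ f(X).$$
Starting from $X=B_1$ and intersecting with $B_2,\ldots,B_{k-1}$ in turn, we obtain $f(B)\le f(B_1)<\mathrm{OPT}$. Lemma 2.1 now yields a $k$-partition of cost less than $\mathrm{OPT}$, a contradiction. □

## 3 Algorithm

The algorithm in Fig. 1 guesses one element from each optimum part. It then guesses, for each part, a superset that avoids the other $k-1$ chosen elements.

```
Algorithm Cover-and-Uncross(f, k)
  For each T ⊆ V with |T| = k − 1
      C(T) ← { M(S,T) : S ⊆ V − T, 1 ≤ |S| ≤ k − 1 }
  For each k-element subset Z = {z_1, ..., z_k} of V
      For each (A_1, ..., A_k) ∈ C(Z − {z_1}) × ... × C(Z − {z_k})
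          If A_1 ∪ ... ∪ A_k = V
              Apply Lemma 2.1 to (A_1, ..., A_k) and record the result
  Return a recorded k-partition of least cost
```

**Fig. 1** Computing a minmax $k$-partition

We use one external result: a real-valued submodular function on at most $n$ elements can be minimized in time $O(n^5\tau+n^6)$ (Orlin [11]). Applied to $X\mapsto f(S\cup X)$ on $V-(S\cup T)$, it gives the minimum value of an $(S,T)$-cut. An element $v\notin S\cup T$ lies in $M(S,T)$ exactly when adding $v$ to $S$ leaves this value unchanged. So $M(S,T)$ can be computed in time $n^{O(1)}\tau$.

**Theorem 3.1** *Let $f:2^V\to\mathbb{R}$ be symmetric and submodular, and let $2\le k\le n$. Then Cover-and-Uncross$(f,k)$ returns a minmax $k$-partition in time $n^{k^2+O(1)}\tau$.*

***Proof*** We begin with the running time. There are at most $n^{k-1}$ non-empty subsets of $V$ of size at most $k-1$. Thus the first loop computes at most $n^{2k-2}$ sets $M(S,T)$, and the second examines at most $n^k\cdot(n^{k-1})^k=n^{k^2}$ tuples. Each set and each tuple takes time $n^{O(1)}\tau$.

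For correctness, note that every tuple examined has $z_i\notin A_j$ for all $j\ne i$. If its union is $V$, then $z_i$ is a private element of $A_i$. So Lemma 2.1 applies, and everything recorded is a $k$-partition.

Now let $(V_1,\ldots,V_k)$ be any minmax $k$-partition, and let $Z=\{z_1,\ldots,z_k\}$ contain one element from each part. Number the parts so that $z_i\in V_i$. Theorem 1.3, with $U=V_i$ and $T=Z-\{z_i\}$, gives a set $A_i\in C(Z-\{z_i\})$ with $V_i\subseteq A_i$ and $f(A_i)\le f(V_i)\le\mathrm{OPT}$. These sets have union $V$. The algorithm therefore uncrosses them and records a $k$-partition of cost at most $\mathrm{OPT}$. □

This proves Theorem 1.2. A hypergraph cut function can be evaluated in time $O(nm)$, so Theorem 1.1 follows as well.

## 4 Maximal Parts for the Minmax and Minsum Objectives

Theorem 1.3 also implies the exact recovery theorems of [4]. A *minsum $k$-partition* is a $k$-partition minimizing $\sum_i f(V_i)$. For either objective, an optimum partition $(V_1,\ldots,V_k)$ is *$V_1$-maximal* if no optimum partition has a first part strictly containing $V_1$. The exchange in the proof below is that of [4, Claim 2.1], which builds on Okumoto, Fukunaga and Nagamochi [10].

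**Corollary 4.1** ([4, Theorems 1.3 and 4.1]) *Let $f:2^V\to\mathbb{R}$ be symmetric and submodular, and let $2\le k\le n$. Suppose that $(V_1,\ldots,V_k)$ is*

(i) *a $V_1$-maximal minmax $k$-partition, or*

(ii) *a $V_1$-maximal minsum $k$-partition with $f(V_1)\le f(V_j)$ for all $j$.*

*If $T\subseteq\overline{V_1}$ meets each of $V_2,\ldots,V_k$, then $V_1=M(S,T)$ for some non-empty $S\subseteq V_1$ with $|S|\le k-1$.*

***Proof*** We have $f(V_1)\le\mathrm{OPT}$. This is immediate in case (i). In case (ii), comparison with a minmax $k$-partition gives $kf(V_1)\le\sum_i f(V_i)\le k\cdot\mathrm{OPT}$.

Take $S$ from Theorem 1.3 with $U=V_1$, and let $A:=M(S,T)$. Then $V_1\subseteq A$ and $f(A)\le f(V_1)$. For $j\ge2$, the set $A-V_j$ is an $(S,T)$-cut, so $f(A-V_j)\ge f(A)$. By (1), $f(V_j-A)\le f(V_j)$. Also $V_j-A\supseteq V_j\cap T\neq\emptyset$. Hence $(A,V_2-A,\ldots,V_k-A)$ is an optimum $k$-partition for the same objective, and maximality forces $A=V_1$. □

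## 5 Conclusion

Once the guessed sets may overlap, a single uncrossing lemma both bounds the number of terminals and produces the output partition. The algorithm relies on every optimum part having value at most $\mathrm{OPT}$. For a minsum partition, the proof of Corollary 4.1 gives this bound only for a cheapest part, so our argument does not solve the minsum problem. For symmetric submodular functions, that problem is solvable in polynomial time when $k\le6$ [4, 9], and to our knowledge it is open for larger fixed $k$.
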